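# A SHORT PROOF OF STONE'S UNIFORM ERROR BOUNDS FOR LOGSPLINE MODELS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

When a logspline model is fitted to a density that lies outside it, the bias is governed by the member of the model that maximizes the expected log-likelihood. Stone (1988) showed that, under the conditions recalled below, the logarithm of this member is within a constant factor of being a best uniform spline approximation to the true log-density. He treated both densities and conditional densities; the related large-sample theory is in Stone (1990, 1991). This note gives a short proof of both bounds. It also weakens his equicontinuity assumption to boundedness.

Set $\mathcal I=[0,1]$. Let $\mathcal S$ be a space of polynomial splines on $\mathcal I$ of order at most $q$ and dimension $K\ge2$. Let $B_1,\dots,B_K$ be its usual B-spline basis, taken right-continuous on $[0,1)$ and continuous at $1$. We bound the global mesh ratio by assuming that

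$$M_1^{-1}K^{-1}\le\int B_k(y)\,dy\le M_1K^{-1},\qquad 1\le k\le K. \tag{A}$$

The *logspline model* consists of the densities on $\mathcal I$ whose logarithms belong to $\mathcal S$.

Let $f$ be a Borel density on $\mathcal I$ with $L^{-1}\le f\le L$, and let $Q_{\mathcal S}f$ be the density $p$ in the model that maximizes $\int f\log p$. Write $\|\cdot\|_\infty$ for the supremum norm and $\delta_{\mathcal S}(f)=\inf_{s\in\mathcal S}\|\log f-s\|_\infty$. It is shown in Section 4 that, under (A),

$$\|\log f-\log Q_{\mathcal S}f\|_\infty\le M\,\delta_{\mathcal S}(f), \tag{1}$$

where $M$ depends only on $q$, $M_1$ and $L$.

To allow for a covariate, let $\mathcal H$ be a second such spline space, of order at most $q$ and dimension $J\ge1$, with B-spline basis $H_1,\dots,H_J$. Let $x_1,\dots,x_n\in\mathcal I$ be design points. Assume that

$$M_1^{-1}J^{-1}\le\int H_j(x)\,dx\le M_1J^{-1},\qquad 1\le j\le J, \tag{B}$$

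and

$$M_2^{-1}\int h^2(x)\,dx\le\frac1n\sum_i h^2(x_i)\le M_2\int h^2(x)\,dx,\qquad h\in\mathcal H. \tag{C}$$

Let $\mathcal T$ be the span of the products $H_j(x)B_k(y)$. The *logspline response model* consists of the conditional densities

$$p_t(y\mid x)=e^{t(x,y)}\Big/\int e^{t(x,z)}\,dz,\qquad t\in\mathcal T.$$

Let $f(y\mid x)$ be a Borel function on $\mathcal I\times\mathcal I$ that is a density in $y$ for each $x$ and satisfies $L^{-1}\le f\le L$. Let $Q_{\mathcal T}f$ be the member of the model that maximizes

$$\lambda(t)=\sum_i\int f(y\mid x_i)\log p_t(y\mid x_i)\,dy,$$

and write $\delta_{\mathcal T}(f)=\inf_{t\in\mathcal T}\|\log f-t\|_\infty$, the norm now being taken over the whole square. It is shown in Section 5 that, under (A)–(C),

$$\|\log f-\log Q_{\mathcal T}f\|_\infty\le M\,\delta_{\mathcal T}(f), \tag{2}$$

where $M$ depends only on $q$, $M_1$, $M_2$ and $L$. Neither bound requires the dimensions to be large or the approximation error to be small.

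These results contain (1) and (2) of Stone (1988). Conditions (A), (B) and (C) are his (3), (5) and (7). He lets $f$ range over a family whose logarithms are equicontinuous. By compactness of the domain, there is then an integer $m$ such that each $\log f$ changes by at most $1$ when $y$ changes by at most $1/m$. A continuous density on $\mathcal I$ takes the value $1$ somewhere, so $L=e^m$ serves for the whole family.

The only earlier proof known to us is Stone's. He establishes geometric decay of the entries of an inverse Gram matrix, linearizes the likelihood equations, and justifies the linearization by deforming $f$ to the uniform density. Bounded dimensions need separate arguments, so that (2) is assembled from four cases. None of these steps is needed here. We test the exact likelihood equations against a function that *lies above* a localized version of the error. The nonlinearity then contributes the same factor to both sides of an inequality and cancels. That inequality is applied once to obtain (1) and once more to obtain (2).

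Several of the ingredients are familiar. For the linear problem of least squares projection, uniform bounds are given by Douglas, Dupont and Wahlbin (1975), de Boor (1976) and Huang (2003). Deriving such bounds from weighted $L_2$ estimates is a standard finite element technique; see Diening, Storn and Tscherpel (2020). Lemma 1 is a one-sided form of the cutoff approximation used by Nitsche and Schatz (1974). Testing moment equations against a majorant is the device behind the Chebyshev–Markov–Stieltjes inequalities (Szegő, 1975, Section 3.41). The logarithmic cutoff in Section 4 comes from the usual proof that a point in the plane has capacity zero.

## 2. PRELIMINARY INEQUALITIES

We work throughout with the response model. The density model is the case in which $J=n=M_2=1$ and $\mathcal H$ consists of the constants. The notation $a\lesssim b$ means that $a\le Cb$ for a positive constant $C$ depending only on $q$, $M_1$, $M_2$ and $L$.

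The B-splines are nonnegative and sum to $1$, and two of them can be positive at the same point only if their indices differ by less than $q$. The one further fact that we quote is the $L_2$ stability of this basis (see de Boor, 1976, formula (7)): there is a $\gamma_q>0$, depending only on $q$, such that for all real $\theta_1,\dots,\theta_K$,

$$\gamma_q\sum_k\theta_k^2\int B_k\ \le\ \int\Big(\sum_k\theta_kB_k\Big)^2\ \le\ \sum_k\theta_k^2\int B_k. \tag{3}$$

The same statements hold for $H_1,\dots,H_J$.

Define the measure $\nu$ by

$$\int\phi\,d\nu=\frac{JK}{n}\sum_i\int\phi(x_i,y)\,dy,$$

and let $\|\cdot\|$ be the norm of $L_2(\nu)$. For an index $\alpha=(j,k)$, set $T_\alpha(x,y)=H_j(x)B_k(y)$. These functions are nonnegative and sum to $1$. Using (3) and (A) in the variable $y$, and then (C), (3) and (B) in the variable $x$, we get

$$\sum_\alpha\theta_\alpha^2\lesssim\Big\|\sum_\alpha\theta_\alpha T_\alpha\Big\|^2\lesssim\sum_\alpha\theta_\alpha^2. \tag{4}$$

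Set $|(j,k)|=\max(|j|,|k|)$, and call $\alpha'$ a *neighbor* of $\alpha$ if $|\alpha'-\alpha|<q$. The sum of $T_{\alpha'}$ over the neighbors of $\alpha$ equals $1$ wherever $T_\alpha>0$, so its square dominates $T_\alpha$. Hence, by (4),

$$\int T_\alpha\,d\nu\lesssim1. \tag{5}$$

A *cutoff* is a spline $\eta=\sum_\alpha\eta_\alpha T_\alpha$ with $0\le\eta_\alpha\le1$ for all $\alpha$. Given a cutoff, set

$$d_\alpha=\max_{|\alpha'-\alpha|<q}|\eta_{\alpha'}-\eta_\alpha|,\qquad D=\Big(\sum_\alpha d_\alpha^2\Big)^{1/2},\qquad W=\sum_\alpha\eta_\alpha.$$

Then $0\le\eta\le1$ and, by (5), $\|\eta\|^2\le\int\eta\,d\nu\lesssim W$.

**LEMMA 1.** *Let $\eta$ be a cutoff, let $u=\sum_\alpha\beta_\alpha T_\alpha$ with all $|\beta_\alpha|\le1$, and set $N=(\sum_\alpha\eta_\alpha^2\beta_\alpha^2)^{1/2}$. Then*

$$N\lesssim\|\eta u\|+D,$$

*and there is a $t_1\in\mathcal T$ such that*

$$t_1\ge\eta^2u\quad\text{and}\quad\int(t_1-\eta^2u)\,d\nu\lesssim ND+D^2.$$

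**PROOF.** Set $\rho_\alpha=2\eta_\alpha|\beta_\alpha|d_\alpha+d_\alpha^2$. Wherever $T_\alpha>0$ we have $|\eta-\eta_\alpha|\le d_\alpha$, and therefore $|\eta^2-\eta_\alpha^2|\,|\beta_\alpha|\le\rho_\alpha$. Thus

$$\Big|\eta u-\sum_\alpha\eta_\alpha\beta_\alpha T_\alpha\Big|\le\sum_\alpha d_\alpha T_\alpha,\qquad \Big|\eta^2u-\sum_\alpha\eta_\alpha^2\beta_\alpha T_\alpha\Big|\le\sum_\alpha\rho_\alpha T_\alpha.$$

The first inequality and (4) give the bound on $N$. By the second, the spline $t_1=\sum_\alpha(\eta_\alpha^2\beta_\alpha+\rho_\alpha)T_\alpha$ satisfies $0\le t_1-\eta^2u\le2\sum_\alpha\rho_\alpha T_\alpha$. Now apply (5), noting that $\sum_\alpha\rho_\alpha\le2ND+D^2$ by the Schwarz inequality. ∎

## 3. THE LIKELIHOOD EQUATIONS

Subtracting $\int t(x,y)\,dy$ from $t\in\mathcal T$ keeps it in $\mathcal T$ and does not change $p_t$. So the model is parametrized by the subspace on which this integral vanishes for all $x$. If $t\ne0$ lies in that subspace, then by (4) some $t(x_i,\cdot)$ is not almost everywhere constant. Hence $\lambda$ is strictly concave on the subspace, and

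$$\lim_{a\to\infty}\frac{\lambda(at)}a=\sum_i\Big[\int t(x_i,y)f(y\mid x_i)\,dy-\operatorname*{ess\,sup}_y t(x_i,y)\Big]<0.$$

Thus $f^*=Q_{\mathcal T}f$ exists and is unique.

Let $\mathcal V$ be the space of functions $t(x,y)+c(x)$, where $t\in\mathcal T$ and $c$ is any real function on $\mathcal I$. Then

$$\int v\,(f-f^*)\,d\nu=0,\qquad v\in\mathcal V. \tag{6}$$

For $v\in\mathcal T$, this says that the derivative of $\lambda$ in the direction $v$ vanishes at the maximum. For $v=c(x)$, it holds because $f$ and $f^*$ are both densities in $y$.

Fix $\delta>\delta_{\mathcal T}(f)$. Since $\mathcal T$ contains the constants, there is a $t_0\in\mathcal T$ with $0\le\log f-t_0\le2\delta$. Write

$$\log f^*(y\mid x)-t_0(x,y)=U(x,y)+V(x),\qquad U\in\mathcal T. \tag{7}$$

This decomposition is not unique, and for now any choice will do. Let $A$ be the largest absolute value of a coefficient of $U$ in the basis $(T_\alpha)$, so that $|U|\le A$.

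For fixed $x$, any two values of $\log f^*-\log f$ differ by at most $2A+2\delta$. This function of $y$ is neither everywhere positive nor everywhere negative, since both densities integrate to $1$. Consequently,

$$\|\log f^*-\log f\|_\infty\le2A+2\delta. \tag{8}$$

It therefore suffices to prove that $A\lesssim\delta$ for some choice of (7), and then to let $\delta$ decrease to $\delta_{\mathcal T}(f)$.

There is nothing to prove if $A\le\delta$, so assume from now on that $A>\delta$. Set

$$\tau=\frac\delta A,\qquad u=\frac UA=\sum_\alpha\beta_\alpha T_\alpha,\qquad b=\frac VA,\qquad g=\frac1A\log\frac{f^*}f.$$

Then $0<\tau<1$ and

$$\max_\alpha|\beta_\alpha|=1,\qquad |g|\le4,\qquad 0\le u+b-g\le2\tau. \tag{9}$$

Our aim is to show that $1\lesssim\tau$. In what follows, $N$ is the quantity defined in Lemma 1 for this $u$.

**LEMMA 2.** *If $\eta$ is a cutoff, $v\in\mathcal V$ and $v\ge\eta^2b$, then*

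$$\|\eta(u+b)\|^2\lesssim ND+D^2+\tau W+\int(v-\eta^2b)\,d\nu.$$

**PROOF.** By convexity, $(e^{Az}-1)/z$ increases with $z$. Its value at $z=-4$ is $\kappa=(1-e^{-4A})/4>0$. Since $f^*=fe^{Ag}$ and $g\ge-4$,

$$g\,(f^*-f)\ge\kappa g^2f\qquad\text{and}\qquad f-f^*\le4\kappa f.$$

Take $t_1$ from Lemma 1 and set $w=t_1+v\in\mathcal V$. Then $w\ge\eta^2(u+b)\ge\eta^2g$. Using (6) for the equality, we get

$$\kappa\int\eta^2g^2f\,d\nu\le\int\eta^2g\,(f^*-f)\,d\nu=\int(w-\eta^2g)(f-f^*)\,d\nu\le4\kappa\int(w-\eta^2g)f\,d\nu.$$

The factor $\kappa$ cancels, leaving $\|\eta g\|^2\le4L^2\int(w-\eta^2g)\,d\nu$. By (9),

$$w-\eta^2g\le(t_1-\eta^2u)+(v-\eta^2b)+2\tau\eta^2$$

and

$$\|\eta(u+b)\|^2\le2\|\eta g\|^2+8\tau^2\|\eta\|^2.$$

The result now follows from Lemma 1 and the bound $\|\eta\|^2\lesssim W$. ∎

## 4. LOGSPLINE MODELS

Inequality (1) is obtained by centering a cutoff at a largest coefficient of $u$. We allow $b$ to be nonzero so that the same calculation serves in Section 5.

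**LEMMA 3.** *Suppose that $\sigma\ge\tau$, that $b\le\sigma$ on $\mathcal I$, and that $\|T_\alpha b\|\le\sigma$ for every $\alpha$. Then $1\lesssim\sigma$.*

**PROOF.** We may assume that $\sigma\le1$. Choose $\alpha_0$ with $|\beta_{\alpha_0}|=1$. For $R\ge2$, define a cutoff by

$$\eta_\alpha=\Big(1-\frac{\log(1+|\alpha-\alpha_0|)}{\log R}\Big)_+,$$

where $z_+=\max(z,0)$. Then $N\ge1$ and $1\le W\lesssim R^2$.

Let $\alpha$ and one of its neighbors lie at distances $m$ and $m'$ from $\alpha_0$. Since $|m-m'|\le q-1$,

$$|\log(1+m)-\log(1+m')|\le\frac q{1+\min(m,m')}\le\frac{q^2}{1+m}.$$

Thus $d_\alpha\le q^2/((1+m)\log R)$. Also, $d_\alpha=0$ if $m\ge R+q$. At most $8(1+m)$ indices lie at distance $m$ from $\alpha_0$, so

$$D^2\lesssim\frac1{(\log R)^2}\sum_{0\le m<R+q}\frac1{1+m}\lesssim\frac1{\log R}.$$

By the triangle inequality, $\|\eta b\|\le\sigma W$. The spline $v=\sigma\eta$ satisfies $v\ge\eta^2b$ and

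$$\int(v-\eta^2b)\,d\nu\le\sigma\int\eta\,d\nu+\|\eta\|\,\|\eta b\|\lesssim\sigma W^2.$$

Lemmas 1 and 2 therefore give

$$N^2\lesssim\|\eta(u+b)\|^2+\|\eta b\|^2+D^2\lesssim ND+D^2+\sigma W^2.$$

Absorb the term $ND$ by means of the inequality $CND\le(N^2+C^2D^2)/2$. This yields

$$1\le N^2\le M_3\Big(\frac1{\log R}+\sigma R^4\Big),$$

where $M_3\ge1$ depends only on $q$, $M_1$, $M_2$ and $L$. With $R=e^{2M_3}$ we obtain $\sigma\ge1/(2M_3R^4)$. ∎

In the density model, $\log f^*$ is itself a spline, so we can take $V=0$ in (7). Then $b=0$, and Lemma 3 applies with $\sigma=\tau$. Hence $1\lesssim\tau$, which proves (1).

## 5. LOGSPLINE RESPONSE MODELS

To prove (2), move $\int U(x,y)\,dy$ from $U$ to $V$ in (7) before defining $A$. Then

$$\int u(x,y)\,dy=0,\qquad x\in\mathcal I. \tag{10}$$

We verify the hypotheses of Lemma 3 with $\sigma$ a constant multiple of $\tau^{1/4}$.

Fix $j$, set $r=\tau^{-1/2}>1$, and consider the cutoff with coefficients

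$$\eta_{(l,k)}=\big(1-|l-j|/r\big)_+.$$

Each $d_\alpha$ is at most $q/r$, and $\eta_{(l,k)}=d_{(l,k)}=0$ when $|l-j|\ge r+q$. Hence

$$D^2+\tau W\lesssim K/r+\tau Kr=2K\tau^{1/2}.$$

Since the $B_k$ sum to $1$, this cutoff is a function of $x$ alone, and $\eta\ge H_j$. In particular, $v=\eta^2b$ is admissible in Lemma 2. Also, by (10), $\eta u$ and $\eta b$ are orthogonal in $L_2(\nu)$. Lemmas 1 and 2 now give

$$N^2+\|\eta b\|^2\lesssim\|\eta(u+b)\|^2+D^2\lesssim ND+D^2+\tau W.$$

Absorbing $ND$ as before, we find that for every $j$,

$$\sum_k\beta_{(j,k)}^2+\|H_jb\|^2\le N^2+\|\eta b\|^2\lesssim K\tau^{1/2}. \tag{11}$$

The function $H_jb$ does not depend on $y$, and $\int B_k^2\le\int B_k\le M_1/K$. So (11) implies that

$$\|T_{(j,k)}b\|^2=\|H_jb\|^2\int B_k^2(y)\,dy\lesssim\tau^{1/2}. \tag{12}$$

By (A), the Schwarz inequality and (11), we also have

$$\int|u(x,y)|\,dy\le\max_j\frac{M_1}K\sum_k|\beta_{(j,k)}|\lesssim\tau^{1/4},\qquad x\in\mathcal I.$$

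Since $\log z\le z-1$, we have $\int gf\,dy\le A^{-1}\int(f^*-f)\,dy=0$ for every $x$. Integrating the inequality $b\le g-u+2\tau$ from (9) against $f(y\mid x)\,dy$ therefore gives

$$b(x)\le L\int|u(x,y)|\,dy+2\tau\lesssim\tau^{1/4},\qquad x\in\mathcal I. \tag{13}$$

By (12) and (13), Lemma 3 applies with $\sigma=M_4\tau^{1/4}$, where $M_4\ge1$ depends only on $q$, $M_1$, $M_2$ and $L$. Hence $1\lesssim\tau$, that is, $A\lesssim\delta$. In view of (8), this proves (2).

## REFERENCES

de Boor, C. (1976), A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio, *Mathematics of Computation*, **30**, 765–771.

Diening, L., Storn, J. and Tscherpel, T. (2020), On the Sobolev and $L^p$-stability of the $L^2$-projection, arXiv:2008.01801.

Douglas, J., Jr., Dupont, T. and Wahlbin, L. (1975), Optimal $L_\infty$ error estimates for Galerkin approximations to solutions of two-point boundary value problems, *Mathematics of Computation*, **29**, 475–483.

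Huang, J. Z. (2003), Local asymptotics for polynomial spline regression, *Annals of Statistics*, **31**, 1600–1635.

Nitsche, J. A. and Schatz, A. H. (1974), Interior estimates for Ritz–Galerkin methods, *Mathematics of Computation*, **28**, 937–958.

Stone, C. J. (1988), Uniform error bounds involving logspline models, Technical Report No. 130 (revised), Department of Statistics, University of California, Berkeley.

Stone, C. J. (1990), Large-sample inference for log-spline models, *Annals of Statistics*, **18**, 717–741.

Stone, C. J. (1991), Asymptotics for doubly flexible logspline response models, *Annals of Statistics*, **19**, 1832–1854.

Szegő, G. (1975), *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence.
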